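# A complete calculus for interference among many causal factors

Claude

*Autonomous unpublished manuscript*

**Summary**

Under deep determinism, one causal factor can interfere with another without the converse holding. We ask which patterns of interference are logically possible among groups of factors. Four rules give the complete answer, for any mixture of binary, categorical and continuous factors, with monotonicity assumed for any chosen subset. Implication and consistency can therefore be decided in polynomial time. For monotone factors, the same four rules exactly govern the superadditivity hypotheses by which interference is tested. Two natural changes of language destroy this simplicity. Weak coaction, which forgets the direction of interference, has no finite calculus. Interference in producing an event and in preventing it, taken together, have no finite calculus either, and their implication problem is coNP-hard. Finally, about $\frac12\log_2 n$ contexts are necessary and sufficient to realise an arbitrary interference graph on $n$ monotone continuous factors.

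## 1 Introduction

Suppose that a binary response $Y$ depends on a finite set $N$ of causal factors. Following Berzuini and Dawid [2], we assume *deep determinism*: when the factors are set to a configuration $x$,

$$Y=f(x,V),\tag{1}$$

where $V$ is a context variable, usually unobserved. For two factors, they say that $A$ interferes with $B$ if there is a context in which $B$ matters, but some setting of $A$ makes $Y=1$ impossible. Their electrical example shows where asymmetry can come from. Single switches interfere with each other symmetrically, but a bank of two switches can interfere one way with a third.

With more factors there are exponentially many statements of the form "this group interferes with that group". An experiment may establish some of them, and scientific knowledge may exclude others. What else follows, and when is such a collection of claims consistent? The corresponding questions have been central to the theory of conditional independence [7, 10, 15]. They do not appear to have been asked about interference.

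Sections 2–4 give the definitions, the four rules and the completeness theorem. Section 5 transfers the theorem to observable risks. Sections 6 and 7 prove the two impossibility results, and Section 8 counts contexts. Earlier work and an illustration follow.

## 2 Interference between groups

Each factor has a fixed range with at least two values. Some factors are declared *monotone*: their ranges are totally ordered, and $f$ must be non-decreasing in each of them. A non-increasing effect is covered by reversing the order. A *model* is a non-empty set of contexts together with a function (1) obeying these restrictions. We write $j$ for $\{j\}$.

For $T\subseteq N$, a *$T$-fibre* is obtained by fixing the context and every factor outside $T$, and letting the factors in $T$ vary. It is *null* if $f\equiv0$ on it, *full* if $f\equiv1$, and *mixed* otherwise.

**Definition 2.1 (Interference)** Let $S,T\subseteq N$ be disjoint. We write $S\dashv T$ if some context contains a null $T$-fibre and a mixed $T$-fibre whose fixed values differ only within $S$. The statement that this does **not** happen is written $\langle S,T\rangle$.

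This is Definition 2.2 of [2], with $A=S$, $B=T$, and the remaining factors counted as context. Statements with $S$ or $T$ empty always hold, and are called *trivial*.

**Definition 2.2 (Implication)** A set $\Gamma$ of statements *implies* a statement if every model satisfying $\Gamma$ satisfies that statement. The *pattern* of a model is the set of all statements $\langle S,T\rangle$ that it satisfies.

**Example (Bypass):** For binary factors, let $Y=(a\wedge b)\vee c$. Then $a\dashv b$, yet $\langle a,\{b,c\}\rangle$ holds. Non-interference with a group need not pass to its members.

**Example (Joint blocking):** Let $Y=(a\ne b)\vee(a\wedge b\wedge c)$. Then $\{a,b\}\dashv c$, although neither $a$ nor $b$ interferes with $c$.

## 3 The four rules

The two sets in each statement are understood to be disjoint.

- **R1 (Decomposition).** If $S'\subseteq S$, then $\langle S,T\rangle$ gives $\langle S',T\rangle$.
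- **R2 (Union).** $\langle S,T\rangle$ and $\langle S,T'\rangle$ give $\langle S,T\cup T'\rangle$. The sets $T,T'$ may overlap.
- **R3 (Composition).** If $j$ is monotone, then $\langle S,T\rangle$ and $\langle j,T\rangle$ give $\langle S\cup j,T\rangle$.
- **R4 (Exchange).** If $j$ is binary, $X\subseteq F$ and $t\notin F\cup j$, then $\langle j,F\rangle$ and $\langle t,X\cup j\rangle$ give $\langle j,F\cup t\rangle$.

Derivations may use trivial statements freely. A set is *closed* if it contains the trivial statements and is stable under R1–R4. The case $F=\emptyset$ of R4 contains the symmetry between two binary factors noted in [2].

**Theorem 3.1** *The pattern of every model is closed.*

**Proof.** R1 is immediate from the definition.

For R2, suppose $S\dashv T\cup T'$. The mixed fibre contains two points that differ in one factor and have different responses. Without loss of generality that factor is in $T$. In both fibres, fix $T'\setminus T$ at its values at these points. The resulting fibres show $S\dashv T$.

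For R3, suppose that the $T$-fibre is null when $(S,j)=(s,a)$ and mixed when $(S,j)=(s',a')$, all else being fixed. Put $a''=\min(a,a')$. By monotonicity, the fibre at $(s,a'')$ is null and the fibre at $(s',a'')$ is not full. If the latter is mixed, then $S\dashv T$. If it is null, comparison with $(s',a')$ gives $j\dashv T$.

For R4, suppose $j\dashv F\cup t$ and $\langle j,F\rangle$. Fix the witnessing context and the factors outside $F\cup\{j,t\}$. At one value of $j$ the response is zero. At the only other value it is a non-constant function $h$ of $F$ and $t$. If $h$ depended on $F$, fixing $t$ would give $j\dashv F$. So $h$ depends on $t$ alone. An $(X\cup j)$-fibre is then null where $h(t)=0$ and mixed where $h(t)=1$. Hence $t\dashv X\cup j$. ∎

## 4 Completeness

One family of circuits supplies every counterexample we need. For each factor $i$ choose a *switch* $\xi_i$, meaning a non-constant 0–1 function of its value, non-decreasing if $i$ is monotone.

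A *root* is a set $R$ of one of the following kinds. Each configuration of a root is said to *block*, *pass* or *force*.

1. $R$ is one binary factor. One value blocks and the other passes, in that order if the factor is monotone.
2. $R$ is one factor with at least three values. Its range is split into three non-empty parts that block, pass and force. They are consecutive intervals in that order if the factor is monotone.
3. $R$ consists of at least two factors, none declared monotone. It blocks if all its switches are off, passes if all are on, and forces otherwise.

Given a partition $N=R\cup P\cup F\cup W$ with $R$ a root and $P\neq\emptyset$, define the one-context model

$$f_{R,P,F}=[R\text{ forces}]\ \vee\ \Big([R\text{ passes}]\wedge\bigvee_{p\in P}\xi_p\Big)\ \vee\ \bigvee_{w\in W}\xi_w.\tag{2}$$

**Lemma 4.1** *In the model (2), $S'\dashv T'$ if and only if one of the following holds:*

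- *(a) $R\subseteq S'$, $T'\subseteq P\cup F$, and $T'$ meets $P$;*
- *(b) $R$ is one binary factor $j$, $j\in T'\subseteq F\cup j$, and $S'$ meets $P$.*

**Proof.** Take a null and a mixed $T'$-fibre that differ only within $S'$. The null fibre shows that $T'$ misses $W$.

Suppose that $T'$ misses $R$, so that $T'\subseteq P\cup F$. The mixed fibre shows that $T'$ meets $P$, and $R$ passes on it. Therefore $R$ blocks on the null fibre. A blocking and a passing configuration differ in every member of $R$, so $R\subseteq S'$. This is (a).

Suppose that $T'$ meets $R$. For a root of kind 2 or 3, the null fibre would contain a forcing point. So $R$ is one binary factor $j$. The null fibre contains points where $j$ passes. Hence $T'$ misses $P$, and all switches in $P$ are off on that fibre. On the mixed fibre one of them is on, so $S'$ meets $P$. This is (b).

Conversely, turn off the switches in $W$ and in $P\setminus T'$. Under (a), moving $R$ from blocking to passing turns a null fibre into a mixed one. Under (b), turning on a switch in $S'\cap P$ does so. ∎

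Now fix a set $\Gamma$ of statements and a target $\langle S,T\rangle$. The *roots of $S$* are its monotone members, taken singly, and the set of all its other members, if there are any. For each such root $R$, let $F_R$ be the least subset of $T$ with these properties:

- **(A)** $T'\subseteq F_R$ whenever $\langle S',T'\rangle\in\Gamma$, $R\subseteq S'$ and $T'\subseteq T$.
- **(B)** If $R$ is one binary factor $j$, then $S'\cap T\subseteq F_R$ whenever $\langle S',X\cup j\rangle\in\Gamma$ and $X\subseteq F_R$.

Starting from the empty set, at most $|T|+1$ passes through $\Gamma$ compute $F_R$. Our main result is the following.

**Theorem 4.2** *The following are equivalent:*

1. *$\Gamma$ implies $\langle S,T\rangle$;*
2. *$F_R=T$ for every root $R$ of $S$;*
3. *$\langle S,T\rangle$ is derivable from $\Gamma$ by R1–R4.*

*Moreover, a set of statements is the pattern of a model if and only if it is closed. Finitely many contexts suffice.*

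**Proof.** (1 ⇒ 2). Suppose $P=T\setminus F_R$ is non-empty, and consider $f_{R,P,F_R}$. By Lemma 4.1, a member of $\Gamma$ could fail there only through (a) or (b). These possibilities are excluded by (A) and (B), respectively. But $S\dashv T$ holds, by (a).

(2 ⇒ 3). Build $F_R$ from the empty set. At each stage $F$, the statement $\langle R,F\rangle$ is derivable. An enlargement under (A) is justified by R1 and R2. An enlargement under (B) is justified one element at a time by R1 and R4. Thus $\langle R,T\rangle$ is derivable for every root of $S$. Start with the possibly empty set of members of $S$ not declared monotone, and add the monotone members by R3.

(3 ⇒ 1) is Theorem 3.1.

Finally, let $\Sigma$ be closed. For each statement outside $\Sigma$, the argument above gives a circuit that satisfies $\Sigma$ and violates that statement. Use these circuits, together with a constant function, as the contexts of one model. Interference holds in a model exactly when it holds in one of its contexts, so the pattern is $\Sigma$. The converse is Theorem 3.1. ∎

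**Remark 1:** A list of assertions of interference and of non-interference is consistent exactly when the non-interference assertions contradict no single interference assertion. This can be checked in time polynomial in the length of the list.

**Remark 2:** The logical example in [2] is a circuit (2) with a root of kind 2. The electrical example, with its context switch closed, has a root of kind 1. For monotone factors, these two designs generate every possible pattern.

## 5 Testing interference

*From now on all factors are monotone, and each range is a subset of $[0,1]$ containing 0 and 1.*

Let $r(x)=P\{f(x,V)=1\}$ be the interventional risk. It can be studied experimentally, or observationally under conditions such as the core conditions of [2]. An *increment in $S$* is a function

$$\delta=r(s',\cdot)-r(s,\cdot),\qquad s\le s',$$

of the factors outside $S$.

**Definition 5.1 (No superadditivity)** The hypothesis $H(S,T)$ says that no increment in $S$ ever increases when the factors in $T$ are all moved to 1, the others being held fixed.

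Part 1 of the next theorem is the familiar superadditivity argument [16, 18], applied to groups. Parts 2 and 3 show that the tests have exactly the logical structure of the mechanisms they test.

**Theorem 5.2**

1. *If $H(S,T)$ fails, then $S\dashv T$.*
2. *The hypotheses $H$ obey R1–R4. A set of them implies another if and only if the implication is derivable by these rules.*
3. *If every range is $[0,1]$, then for every closed set $\Sigma$ there is a model with pattern $\Sigma$ in which $H(S,T)$ holds exactly when $\langle S,T\rangle$ does.*

In part 3, every interference that is present can be detected without observing the context.

**Proof.** *Part 1.* Within a context, increments equal 0 or 1. If $H(S,T)$ fails, then in some context an increment is 1 at $T=1$ and 0 at another value of $T$. The first fact makes the fibre at $s$ null. The two together make the fibre at $s'$ mixed.

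*Part 2.* An increment in a subset of $S$ is obtained from an increment in $S$ by holding the other members fixed, which gives R1. For R2, move $T$ to 1 and then move $T'$ to 1. For R3, write an increment in $S\cup j$ as the sum of one in $S$ and one in $j$.

For R4, let $\delta$ be the increment from $j=0$ to $j=1$. By $H(j,F)$, moving $F$ to 1 does not increase $\delta$. With $F$ at 1, write $r(a,b)$ for the risk at $j=a$, $t=b$. Then $H(t,X\cup j)$ gives

$$r(1,1)-r(1,b)\le r(0,1)-r(0,b).$$

After rearrangement, this says that moving $t$ to 1 does not increase $\delta$ either.

If an implication is not derivable, Theorem 4.2 gives a counterexample with one context, so that $r=f$. In such a model $H(S,T)$ is equivalent to $\langle S,T\rangle$. One direction is part 1. For the other, if $S\dashv T$, take the null fibre at $s=0$. The increment to the mixed fibre is then non-constant and non-decreasing in $T$.

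*Part 3.* For each $\langle j,T\rangle\notin\Sigma$, take the circuit supplied by Theorem 4.2, so that $R=j$ and $P\subseteq T$. Use these circuits and a constant function as contexts, each with positive probability. Choose all their thresholds to be distinct points of $(0,1)$. The model satisfies $\Sigma$.

Consider the circuit for $\langle j,T\rangle$, with probability $w$. Choose $a<a'$ enclosing its block–pass threshold and no other threshold of $j$. Set the factors outside $T\cup j$ to 0. The increment from $a$ to $a'$ is $w\bigvee_{p\in P}\xi_p$, which is 0 at $T=0$ and $w$ at $T=1$. So $H(j,T)$ fails.

If $\langle S,T\rangle\notin\Sigma$, then R3 gives $j\in S$ with $\langle j,T\rangle\notin\Sigma$. Hence $H(S,T)$ fails, by R1. Part 1 completes the proof. ∎

**Remark 3:** The verification of R1–R4 for $H$ holds for any real function $r$. It needs no determinism, and applies also on the scale $-\log P(Y=0)$ that underlies [3].

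## 6 Weak coaction

Two groups *weakly coact* if at least one interferes with the other [2]. Write $S\perp T$ when they do not, that is, when both $\langle S,T\rangle$ and $\langle T,S\rangle$ hold.

**Definition 6.1 (Finite calculus)** A class of statements has a *finite calculus* if there is a $k$ such that, for every $N$, each implication among its statements can be obtained by chaining implications with at most $k$ premises.

A complete finite list of rules such as R1–R4 would provide such a $k$. The results of this section and the next hold for any choice of ranges, including all binary and all continuous.

**Theorem 6.2** *The statements $S\perp T$ have no finite calculus.*

**Proof.** Given $k$, take an even $n\ge\max(k,4)$ and read $r$ modulo $n$. Use "left" factors $s_0,s_1,a_r$ and "right" factors $b,t_r$. Write $s_r$ for $s_{r\bmod2}$, and put $S=\{s_0,s_1\}$ and $T=\{t_0,\dots,t_{n-1}\}$. The $n+1$ premises are

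$$\{s_r,a_r\}\perp\{t_r,t_{r+1}\}\quad(0\le r<n),\qquad S\perp T\cup b.$$

Say that one side of a premise *faces* each factor on the other side. In computing $F_j$, step (A) adds only factors from the class opposite to $j$. Step (B) never applies, because each side containing $j$ contains another factor of the same class. By Theorem 4.2, a non-trivial statement $S'\perp T'$ therefore follows exactly when

- for each $j\in S'$, the set $T'$ is a union of sides facing $j$, and
- for each $j\in T'$, the set $S'$ is a union of sides facing $j$.

In such a consequence we may take $S'$ to be left and $T'$ to be right.

If $a_r\in S'$, then $T'=\{t_r,t_{r+1}\}$. This is not a union of sides facing $s_{r+1}$, or facing any other $a_{r'}$. As $S'$ is a union of sides, $S'=\{s_r,a_r\}$, and the statement is a premise.

If $S'$ contains no $a_r$, then $S'=S$. If $b\in T'$, we obtain the last premise. Otherwise $T'$ is a union of pairs $\{t_r,t_{r+1}\}$ with $r$ even, and also a union of such pairs with $r$ odd. Hence $T'=T$.

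Thus the only new non-trivial consequence is $S\perp T$, and it does satisfy the criterion. It needs every premise. Without the $r$th, $T$ is not a union of sides facing $s_r$. Without the last, $S$ is not a union of sides. So no chain of implications with at most $k$ premises reaches it. ∎

## 7 Producing and preventing

Interference in *preventing* $Y=1$, written $S\dashv^*T$, is defined by replacing "null" with "full" in Definition 2.1. Its absence is written $\langle S,T\rangle^*$. Replacing $f$ by $1-f$ and reversing all orders shows that R1–R4 are also complete for starred statements alone.

Berzuini and Dawid observe that neither kind of coaction implies the other. With many factors, however, the two kinds constrain each other in ways that no finite list of rules captures.

Call factors $a,b$ *separated* if $\langle a,b\rangle$ and $\langle b,a\rangle^*$ both hold.

**Lemma 7.1** *Two factors $a,b$ are separated if and only if there is no $\{a,b\}$-fibre on which $f$ depends on both.*

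**Proof.** Interference of either kind requires such a fibre. Given one, consider its value at $a=0$, $b=1$. The value 0 gives $a\dashv b$, and the value 1 gives $b\dashv^*a$. ∎

**Theorem 7.2** *The starred and unstarred statements together have no finite calculus.*

**Proof.** Given $k\ge1$, let $m=k+1$, and let $L$ have $2m-1$ elements. The factors are $j,t,u$ and *partners* $a_l,b_l$ for $l\in L$. For $U\subseteq L$, put $A_U=\{a_l:l\in U\}$ and $B_U=\{b_l:l\in U\}$. Let $\Gamma$ say that partners are separated, and let it contain

$$\langle j,t\rangle^*,\qquad\langle j,\{t,u\}\rangle,\qquad\langle u,j\rangle,\tag{3}$$

together with the *majority premises*

$$\langle j,t\cup A_U\rangle,\qquad\langle j,u\cup B_U\rangle^*\qquad(|U|\ge m).\tag{4}$$

*Step 1: $\Gamma$ implies $\langle j,t\rangle$.* Suppose that a model of $\Gamma$ has $j\dashv t$, and fix a witnessing context. List the arguments of $f$ as $(j,t,u;z)$, where $z$ gives the values of the partners.

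For some $c,z^\circ$ there is a mixed $t$-fibre with $u=c$, $z=z^\circ$, and we have $f(0,1,c;z^\circ)=0$ and $f(1,1,c;z^\circ)=1$. The statements (3) give, in turn, $f(1,0,c;z^\circ)=0$, $f(0,1,1;z^\circ)=1$ and $f(1,1,0;z^\circ)=1$. By monotonicity,

$$f(1,0,0;z^\circ)=0,\qquad f(0,1,1;z^\circ)=1,\tag{5}$$

and, at $z=z^\circ$,

$$f(0,1,0;z)=0,\qquad f(1,1,0;z)=1.\tag{6}$$

Starting from $z^\circ$, repeatedly raise some $a_l$ to 1 or lower some $b_l$ to 0, preserving (6), until no such move remains. Call the result $z$. Put $U=\{l:a_l=1\}$ and $U'=\{l:b_l=0\}$.

We claim that $U\cup U'=L$. Suppose $l$ lies in neither, and hold $t=1$, $u=0$. At $j=0$, raising $a_l$ to 1 changes the response to 1. By Lemma 7.1 it stays 1 if we also lower $b_l$ to 0. At $j=1$, lowering $b_l$ changes the response to 0, and it stays 0 if we also raise $a_l$. This contradicts monotonicity in $j$.

Hence $|U|\ge m$ or $|U'|\ge m$.

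- If $|U|\ge m$, consider the $(t\cup A_U)$-fibres through $z$ with $u=0$. By (6), the fibre at $j=0$ is null, and the fibre at $j=1$ takes the value 1. The bottom point of the latter lies below $(1,0,0;z^\circ)$, so that fibre is mixed by (5).
- If $|U'|\ge m$, consider the $(u\cup B_{U'})$-fibres through $z$ with $t=1$. By (6), the fibre at $j=1$ is full, and the fibre at $j=0$ takes the value 0. The top point of the latter lies above $(0,1,1;z^\circ)$, so that fibre is mixed by (5).

Each case contradicts (4).

*Step 2: two families of models.* For disjoint $K,M\subseteq L$, let

$$g_{K,M}=\Big(\xi_j\vee\xi_u\vee\bigvee_{l\in K}\xi_{a_l}\Big)\wedge\xi_t\wedge\bigwedge_{l\in M}\xi_{b_l}.$$

Call $u\cup A_K$ its *parallel* factors and $t\cup B_M$ its *series* factors. Directly from the definitions:

- $j\dashv T$ exactly when $T$ contains a series factor and no parallel factor;
- $j\dashv^*T$ exactly when $T$ contains a parallel factor and no series factor;
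- $s\dashv j$ exactly when $s$ is series, and $s\dashv^*j$ exactly when $s$ is parallel.

At least one of each pair of partners is irrelevant. So $g_{K,M}$ satisfies all of $\Gamma$ except possibly (4). It satisfies an unstarred majority premise when $U$ meets $K$, and a starred one when $U$ meets $M$.

The following *small models* satisfy all of $\Gamma$:

- $\xi_p\wedge\xi_q$ and $\xi_p\vee\xi_q$, for distinct $p,q\ne j$ that are not partners;
- $\xi_j\wedge\xi_{b_l}$ and $\xi_j\vee\xi_{a_l}$.

In the first kind, $j$ is irrelevant. In $\xi_j\wedge\xi_{b_l}$, a mixed fibre not involving $j$ must involve $b_l$, and no fibre involving $b_l$ is full. The last model is dual.

*Step 3: no derivation with $k$ premises per step.* Let $\Sigma$ consist of the majority premises and of all consequences of $\Gamma$ that hold in every $g_{K,M}$. Then $\Gamma\subseteq\Sigma$, while $\langle j,t\rangle\notin\Sigma$. It suffices to show that any statement $\sigma$ implied by at most $k$ members of $\Sigma$ belongs to $\Sigma$.

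Suppose not. Since $\sigma$ is a consequence of $\Gamma$, it holds in all small models and fails in some $g_{K,M}$. We shall find $g_{K',M'}$ that violates $\sigma$ but satisfies the at most $k$ majority premises used. This is a contradiction, since it automatically satisfies the other premises used.

Write $\sigma$ as $\langle S,T\rangle$ or $\langle S,T\rangle^*$. By R3, some single $s\in S$ interferes with $T$ in $g_{K,M}$, in the corresponding sense.

*Case 1: $s\neq j$.* The small models show that $T$ contains nothing except $j$ and the partner of $s$, if it has one. That partner is irrelevant in $g_{K,M}$, so $j\in T$. Thus $\sigma$ fails in every $g_{K',M'}$ in which $s$ keeps its role, series or parallel. Keeping that role fixes at most one index. Each majority set has at least $k+1$ indices. We can therefore choose a further distinct index for each majority premise used, and put it in $K'$ or $M'$ as required.

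*Case 2: $s=j$ and $\sigma$ is unstarred.* The models $\xi_j\wedge\xi_{b_l}$ show that $T$ contains no $b_l$. Step 2 then gives $T=t\cup A_{U_0}$ for some $U_0$. The models $\xi_p\wedge\xi_t$ show that $S=j$. As $\sigma$ is not a majority premise, $|U_0|<m$.

Form $K'$ by choosing an index in $U\setminus U_0$ for each unstarred majority premise used. Since $|K'|<m$, we can form $M'$ by choosing an index in $U\setminus K'$ for each starred one. The statement $\sigma$ still fails, because $K'$ misses $U_0$.

*Case 3: $s=j$ and $\sigma$ is starred.* The models $\xi_j\vee\xi_{a_l}$ and $\xi_p\vee\xi_u$ give $S=j$ and $T=u\cup B_{U_0}$, with $|U_0|<m$. Proceed as in Case 2, choosing $M'$ outside $U_0$ first and $K'$ second. ∎

**Theorem 7.3** *Implication among starred and unstarred statements is coNP-hard.*

**Proof.** Given a Boolean formula in conjunctive normal form, use factors $j,t$ and one factor for each literal. Let $\Gamma$ say that complementary literals are separated, and that $\langle j,t\cup C\rangle$ holds for each clause $C$. We show that $\Gamma$ implies $\langle j,t\rangle$ exactly when the formula is unsatisfiable.

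If $K$ is the set of true literals in a satisfying assignment, then $(\xi_j\wedge\xi_t)\vee\bigvee_{p\in K}\xi_p$ satisfies $\Gamma$ and has $j\dashv t$.

Conversely, suppose a model of $\Gamma$ has $j\dashv t$, witnessed at literal values $z^\circ$. With $j=0$ and $t=1$, raise literals to 1, one at a time, for as long as some such move keeps the response at 0. Let $K$ be the set of literals still below 1. Raising any one of them changes the response, so Lemma 7.1 shows that $K$ contains no complementary pair.

If a clause $C$ missed $K$, the $(t\cup C)$-fibre through $z^\circ$ would be null at $j=0$, by monotonicity. It is mixed at some other value of $j$, which contradicts $\Gamma$. So making the literals in $K$ true satisfies the formula. ∎

## 8 The number of contexts

The proof of Theorem 4.2 uses a new context for each interference. We now ask how many are really needed. In this section all ranges are $[0,1]$.

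The *interference graph* of a model has an arrow $j\to i$ when $j\dashv i$. For a directed graph $D$ without loops, let $\kappa(D)$ be the least number of contexts in a model with graph $D$. Let $\kappa(n)$ be its maximum over graphs with $n$ vertices.

**Lemma 8.1 (Common interferer)** *In a model with one context, suppose that $j\dashv i$ and $\langle i,j\rangle$ hold, and that some factor interferes with $j$. Then a third factor interferes with both $i$ and $j$.*

**Proof.** List the arguments of $f$ as $(j,i,z)$. There are $a,z$ with

$$f(0,1,z)=f(a,0,z)=0,\qquad f(a,1,z)=1.$$

Set coordinates of $z$ to zero for as long as the last equality can be preserved. The other two persist, and every remaining non-zero coordinate interferes with $i$.

The $j$-fibre at $i=1$ is mixed, so $\langle i,j\rangle$ gives $f(1,0,z)=1$. Also $f(0,0,z)=0$. Set further coordinates to zero for as long as $f(1,0,z)=1$ can be preserved. Every coordinate that survives interferes with $j$ as well. If none survived, no $j$-fibre would be null, and nothing could interfere with $j$. ∎

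For example, a one-way cycle on three factors needs three contexts.

**Theorem 8.2** $\kappa(n)=\frac12\log_2n+O(\log\log n)$.

**Proof.** *Lower bound.* Erdős [8] proved that, for all large $n$, there is a triangle-free graph on $n$ vertices whose independent sets have size $O(\sqrt n\log n)$. Its chromatic number is therefore at least $c\sqrt n/\log n$ for a constant $c>0$. Orient its edges arbitrarily to obtain $D$.

By Lemma 8.1, within one context no vertex both sends and receives an arrow. Label each vertex by the set of contexts in which it sends an arrow. Adjacent vertices have different labels, so $2^{\kappa(D)}\ge c\sqrt n/\log n$.

*Upper bound.* Each context will be a disjunction of *terms*. A term requires one factor, its *head*, to equal 1, and imposes lower thresholds on some other factors, its *tail*. We arrange that, whenever $p$ is in the tail of a term, there is a term with head $p$ whose tail conditions are among those of the first.

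In such a context, $l\dashv i$ implies that $l$ is in the tail of a term with head $i$. To see this, take a point with $x_i=1$ and response 1, at which setting either $x_i$ or $x_l$ to zero makes the response 0. Every term true at that point involves both $i$ and $l$. By our arrangement, one such term has head $i$.

Now let $D$ be arbitrary. While some remaining vertex has at least $\sqrt n$ remaining out-neighbours, remove it as a *centre* and remove those neighbours as its *cluster*. There are at most $\sqrt n$ rounds. Every non-empty subgraph of what is left has a vertex of total degree less than $2\sqrt n$, so the remainder can be properly coloured with at most $2\sqrt n+1$ colours. The individual centres, the clusters and the colour classes partition $N$ into $q\le4\sqrt n+1$ classes.

Take the least $d$ with $\binom d{\lfloor d/2\rfloor}\ge q$, so that $d\le\frac12\log_2n+O(\log\log n)$. Label the classes by distinct $\lfloor d/2\rfloor$-subsets of $\{1,\dots,d\}$. Let $Z_e$ be the set of factors whose class label contains $e$. For each $e$, use a context with terms

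$$[x_j=1]\quad(j\in Z_e),\qquad[x_i=1,\ x_j\ge\tfrac12]\quad(j\in Z_e,\ i\notin Z_e,\ j\to i\text{ in }D).$$

It creates only arrows of $D$. It creates each arrow $j\to i$ leaving $Z_e$: compare $x_j=0$ with $x_j=\frac12$, the factors other than $i,j$ being zero. Since no label contains another, these contexts supply every arrow between different classes.

Only arrows inside clusters remain. Give the factors distinct ranks $\rho_i\in(0,1)$. Use one context containing, for each centre $s$, the terms

- $[x_s=1]$;
- $[x_j=1,\ x_s\ge\rho_j]$ for each $j$ in its cluster;
- $[x_i=1,\ x_s\ge\rho_j,\ x_j\ge\frac12]$ for each arrow $j\to i$ in its cluster with $\rho_j<\rho_i$.

Again only arrows of $D$ are created. Each arrow in the third list is witnessed at $x_s=\rho_j$, with all factors outside $\{s,i,j\}$ at zero. There the $i$-fibre is mixed at $x_j=\frac12$, and it is null at $x_j=0$ because $\rho_j<\rho_i$. One more context, with ranks $1-\rho_i$, supplies the rest. Hence $\kappa(D)\le d+2$. ∎

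## 9 Relations with previous work

Interference, weak coaction and the prototypes of our circuits come from Berzuini and Dawid [2]. Empirical conditions for sufficient-cause interaction were given by VanderWeele and Robins [18], extended to three-level exposures by VanderWeele [16], and extended to any number of binary exposures by VanderWeele and Richardson [17]. Stochastic formulations appear in [3] and [14]. That literature asks when a specified interaction can be inferred from risks. Theorems 4.2 and 5.2 determine all implications among directed statements about groups, and among their tests.

For monotone binary factors in one context, $j\dashv i$ says that $i$ and $j$ share a prime implicant. This is the classical co-occurrence graph of a Boolean function [6]. It is undirected and concerns only single factors.

Our question is modelled on the axiomatic study of independence [7]. Geiger, Paz and Pearl [10] found a complete finite calculus for marginal independence, and Studený [15] showed that conditional independence has none. Axioms for causal relevance and counterfactuals are studied in [4, 9, 11]. We know of no earlier completeness or impossibility theorem for interference.

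Several proof devices are borrowed. Realising a closed set of statements in a single model follows Armstrong [1]. The use of sets closed under $k$-premise implications is standard in database theory [5]. In Section 8, the labelling by subsets comes from arc colouring [12, 13], and the removal of large neighbourhoods is the device used by Wigderson [19].

## 10 Illustrative example: an exposure and three loci

Consider a hypothetical study of a binary exposure $e$ and loci $g_1,g_2,g_3$, all with monotone effects. Suppose that $H(e,\{g_1,g_2,g_3\})$ is found to fail, so that $e$ interferes with the panel. Suppose also that background knowledge gives

$$\langle g_1,e\rangle,\qquad\langle g_2,\{e,g_1\}\rangle.$$

Two applications of R4 give $\langle e,\{g_1,g_2\}\rangle$. By R2 we must then have $e\dashv g_3$. By R4, we must have $g_3\dashv e\cup X$ for every $X\subseteq\{g_1,g_2\}$. So the exposure and the third locus interfere with each other, although no premise concerned that pair alone.

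If the exposure has three levels, the conclusion fails. The model $Y=[e=1]\vee([e=\frac12]\wedge\xi_{g_1})$ meets all the premises, and $g_3$ is irrelevant in it. Rule R4 requires a factor that really has two values, and cannot be applied merely because a measurement has been dichotomised.

## 11 Discussion

Each structural assumption contributes one rule. Decomposition and union always hold, monotonicity adds composition, and a binary range adds exchange. Theorem 6.2 gives a reason to retain the direction of interference even when only weak coaction is of interest: some valid deductions about coaction can be broken into short steps only by leaving its symmetric language.

These results concern logical and population-level statements, and finite-sample inference is a separate matter. They also treat every configuration of the factors as a possible intervention. For production and prevention together, we have not determined the exact complexity of implication, nor whether a finite calculus exists when no factor is assumed monotone.
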